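# Moments at Test Time: Offline Imitation without Compounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much errors must compound in purely offline imitation learning when the expert can recover from any state within $H$ steps. Consider horizon $T$, $A$ actions, rewards in $[0,1]$ at every step, and $n$ demonstrations from a deterministic expert in a class of log-cardinality $\Lambda$. For $n\gtrsim\Lambda+\ln T$ and $\Lambda\ge 2H\ln A$, the minimax imitation gap is
$$\tilde\Theta\Big(\frac{\Lambda}{n}\min\{T,\ A^H+H\Lambda\}\Big).$$
The total gap therefore stops growing with the horizon, although the learner has no simulator, expert queries or rewards. Without realizability, we show that any cloned policy with per-step error $\epsilon$, together with one demonstration and a class of reward moments, yields a gap of $\tilde O(\min\{\epsilon T^{3/2},\sqrt\epsilon\,T\})$ for fixed $H$ and $A$. This rate is optimal. Both algorithms output policies that test moments along their own trajectory and try again when a test fails. Memory is necessary: on the same problems, offline learners of Markov policies suffer the classical rates $T\Lambda/n$ and $\epsilon T^2$.

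## 1. Introduction

Swamy et al. (2021) classify imitation learning algorithms by the moments they match. Off-$Q$ moments can be matched offline, but an error of $\epsilon$ can become an imitation gap of $\epsilon T^2$. Reward moments require access to the environment. On-$Q$ moments also require a queryable expert, and they prevent compounding when the expert is *recoverable*. This supports a view that goes back to Ross and Bagnell (2010): a learner must interact during training in order to benefit from recoverability.

We show that this view fails when the expert can recover from every state and the number of actions is bounded. *A deployed policy produces on-policy data, so it can evaluate on-policy moments itself.* When those moments look wrong, it takes a few random actions and resumes imitating. The difficulty is that it never sees a label or a reward. It cannot tell whether it has erred or whether a retry has worked, and a needless retry may itself cause a failure.

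We make three contributions.

**1. We give an offline learner whose imitation gap does not depend on the horizon.** The best general guarantee for a realizable deterministic expert is $O(T\Lambda/n)$ (Foster et al., 2024). Our algorithm `NyQuIL` replaces the factor $T$ by $H(A^H+\Lambda)$. A lower bound matches this up to logarithmic factors, including the quadratic dependence on $\Lambda$. A simpler algorithm has a horizon-free gap from a single demonstration.

**2. We find the offline compounding rate without realizability.** Our algorithm `MoTRIN` wraps an arbitrary clone of an arbitrary, possibly stochastic, recoverable expert. It improves $\epsilon T^2$ to $\min\{\epsilon T^{3/2},\sqrt\epsilon\,T\}$, and no offline learner does better.

**3. We show that memory can be worth more than a queryable expert.** Offline learners of Markov policies obtain neither improvement. On one family of problems, every Markov policy trained from $n\le T$ interactive episodes has gap $\Omega(\sqrt{T/n})$, while our offline gap is $O(\ln^2(nT)/n)$.

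## 2. Related Work

**Compounding Errors.** Ross and Bagnell (2010) established the quadratic rate for behavioral cloning, and DAgger (Ross et al., 2011) avoids it by querying a recoverable expert. Rajaraman et al. (2021a) proved that offline learners can suffer quadratic compounding even under recoverability. Their construction lets the number of actions grow with the horizon, and our Lock example is a variant of it. Foster et al. (2024) proved the bound $O(R\Lambda/n)$, where $R$ is the range of the total reward. For the dense rewards studied here, $R=T$.

**Learning with a Simulator.** Spencer et al. (2021) asked whether cached demonstrations can give an $O(\epsilon T)$ gap, and gave conditions under which a simulator achieves it. Known dynamics improve the tabular rate from $T^2$ to $T^{3/2}$ (Rajaraman et al., 2020; 2021b; Swamy et al., 2022). Ciosek (2022) assumes, as we do, that the expert mixes, and reduces imitation to reinforcement learning. DRIL (Brantley et al., 2020) uses disagreement among clones as a cost for reinforcement learning. We borrow that signal, but use no environment access in training.

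**Policies with Memory.** Detecting failures and retrying is an established practical idea (Du et al., 2024; Zheng et al., 2026). In continuous control, non-Markov policies can mitigate exponential compounding (Simchowitz et al., 2025; Zhang et al., 2025). The closest theoretical model is the *hidden bandit* of Feige et al. (2014), in which a player retries without knowing whether it is following the reference policy. That player observes adversarial rewards, and its optimal regret is $T/\mathrm{polylog}\,T$. To our knowledge, none of these works gives the rates proved here.

**Mathematical Tools.** We use the performance difference argument of Kakade and Langford (2002), an exponential moment argument of Khas'minskii (1959), and multiplicative promotions in the style of Winnow (Littlestone, 1988). Unlike Winnow's updates, ours use no labels.

## 3. Moment Matching at Test Time

### 3.1 Problem Definition

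We consider an MDP with horizon $T$, countable state spaces and $A\ge2$ actions. State spaces, transitions, rewards and Markov policies may depend on time. Rewards lie in $[0,1]$, and $J_r(\pi)$ is the expected total reward of $\pi$. The expert $\pi_E$ is Markov and need not be optimal. We write $\mathbb P_E$ and $\mathbb E_E$ for its trajectory law and expectation, and $d_t$ for its state distribution at time $t$. The letters $C,c$ denote positive absolute constants.

An **offline learner** receives $n$ independent expert trajectories and outputs a policy $\hat\pi$, which may be randomized and depend on the history of the current episode. It does not know the transitions and never observes a reward. Its **imitation gap** is $J_r(\pi_E)-J_r(\hat\pi)$. Every exploratory action of $\hat\pi$ is charged to this gap.

We study two settings.

- **Realizable.** The expert belongs to a known finite class $\Pi$ of deterministic Markov policies.
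- **Arbitrary clone.** The reward belongs to a known finite class $\mathcal F_r$. The learner holds a Markov policy $\pi_0$ with **error** at most $\epsilon$, meaning
$$\frac1T\sum_{t=1}^T\mathbb E_{s\sim d_t}\mathrm{TV}\big(\pi_0(s),\pi_E(s)\big)\le\epsilon .$$
The left side is the off-$Q$ payoff of $\pi_0$ against the best $[0,1]$-valued discriminator.

### 3.2 Uniform Recoverability

**Definition 1.** Let $1\le H<T$. A problem is **uniformly $H$-recoverable** if, for every $t\le T-H$ and every state $s$ at time $t$,
$$\mathrm{TV}\big(\mathbb P_E(s_{t+H}\in\cdot\mid s_t=s),\ d_{t+H}\big)\le\tfrac14 .$$

This is a mixing condition on the expert alone. Other policies may get stuck forever. The Loop MDP of Swamy et al. (2021), the standard example in favor of interaction, is uniformly $1$-recoverable.

Moment recoverability bounds how much the expert's values vary over actions. Definition 1 is equivalent to bounding their variation over states as well, for all bounded rewards. Let $V_t$ be the expert's value function, and call $\sup V_t-\inf V_t$ its span.

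**Lemma 1 (Recoverability and Moments).** *Under uniform $H$-recoverability, every $V_t$ has span at most $2H$ for every reward. Conversely, if all these spans are at most $H/4$, the problem is uniformly $H$-recoverable.*

*Proof.* The expert's $H$-step laws from two states are within $1/2$ in total variation. By repeated coupling, its $k$-step laws are within $2^{-\lfloor k/H\rfloor}$. Summing over $k\ge0$ gives $2H$.

For the converse, fix $(t,s)$ and let $\Delta_k$ be the distance between the law of $s_{t+k}$ from $s$ and $d_{t+k}$. This sequence is nonincreasing. At each time, reward the states where the first law exceeds the second. Then $(H+1)\Delta_H\le\sum_k\Delta_k=V_t(s)-\mathbb E_{d_t}V_t\le H/4$. ∎

We assume uniform $H$-recoverability from now on. Divide time into $B=\lceil T/H\rceil$ **blocks** of $H$ steps, the last possibly shorter. Let $x_b$ be the first state of block $b$, and $\mu_b$ its law under the expert. The coupling above shows that, for every $[0,1]$-valued function $g$ of block $b+j$,
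$$\big|\mathbb E_E[g\mid x_b=s]-\mathbb E_E[g]\big|\le2^{-j}.\tag{1}$$

When $\pi_E$ is deterministic, a **mistake** is an action that differs from the expert's.

**Lemma 2 (Cost of Mistakes).** *Let $\pi_E$ be deterministic, and let $K$ count the blocks in which a policy $\pi$ makes a mistake. Then $|J_r(\pi_E)-J_r(\pi)|\le3H\,\mathbb EK$ for every $r$.*

*Proof.* Let $R_b$ be the reward in block $b$, and let $v_b$ be the expert's value function at the start of that block, with $v_{B+1}=0$. Telescoping gives
$$J_r(\pi)-J_r(\pi_E)=\sum_b\mathbb E_\pi[R_b+v_{b+1}(x_{b+1})-v_b(x_b)].$$
Given the history up to $x_b$, the summand has mean zero under the expert and lies in an interval of length $3H$. Couple the two policies until the first mistake in the block. ∎

**Lemma 3 (Random Return).** *Suppose that, after an arbitrary history, the learner acts uniformly at random throughout block $b-1$. Then every $[0,1]$-valued $\varphi$ satisfies $\mathbb E\varphi(x_b)\ge A^{-H}(\mathbb E_{\mu_b}\varphi-\frac14)$.*

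*Proof.* Every path through the block has at least $A^{-H}$ times its probability under the expert. Apply Definition 1. ∎

## 4. From Recoverability to Bounded Regret

| Offline learner | Realizable, $\ln\lvert\Pi\rvert\le\Lambda$ | Clone with error $\epsilon$ |
|---|---|---|
| Markov policy | $\Theta(T\Lambda/n)$ | $\Theta(\epsilon T^2)$ for $\epsilon\le1/T$ |
| Policy with memory | $\tilde\Theta\big(\frac\Lambda n\min\{T,A^H+H\Lambda\}\big)$ | $\tilde\Theta(\min\{\epsilon T^{3/2},\sqrt\epsilon\,T\})$ |

*Table 1. Minimax gaps under uniform recoverability, in the parameter ranges stated below. The last column fixes $H$ and $A$ and hides logarithms, including $\ln|\mathcal F_r|$. The upper bounds in the first row are the known bounds for behavioral cloning.*

Our algorithms are defined in Section 5. Longer proofs are in the Supplementary Material.

### 4.1 Example MDPs

Number the actions $0,\dots,A-1$. Except inside the lock below, every nonzero action is identified with $1$. Hidden parameters are independent and uniform, so a lower bound on average implies one in the worst case.

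Each example starts with a **fork** with parameters $\beta$ and $D\ge2\beta n$. The initial state is one of $D$ fork states, each with probability $\beta/D$, and is otherwise a neutral state. The right action is a hidden bit $z_i$ at fork state $i$, and $0$ at the neutral state. The expert acts rightly, and this step has reward $0$. A given fork state is absent from the demonstrations with probability at least $1/2$. Hence every learner starts with a wrong action with probability at least $\beta/4$.

**Lock.** The right action leads to an absorbing goal with reward $1$. The wrong action leads to a lock with reward $0$, whose state records the last $H-1$ actions taken inside it. The lock opens to the goal when the last $H$ such actions spell a hidden code. The expert extends the longest suffix of the record that is a prefix of the code. It reaches the goal within $H$ steps from anywhere, so Definition 1 holds.

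**Hidden Loop.** The fork is followed by $k$ phases of $H$ steps, and then by an absorbing state with reward $0$. Throughout phase $j$, the state is a pair $(y_j,u_j)\in[q]\times\{0,1\}$. One hidden label $\theta_j\in[q]$ is bad.

The action just before a phase is a *decision*. A right decision makes $y_j$ uniform on $[q]$, and a wrong one sets $y_j=\theta_j$. After phase $j<k$, the right decision is $\mathbf 1\{y_j=\theta_j\}$. The bit $u_j$ is drawn afresh, with mean $\frac12-\Delta$ if $y_j=\theta_j$ and $\frac12+\Delta$ otherwise. The expert decides rightly and plays $0$ at other times. It forgets its state exactly within $H$ steps.

**Lemma 4 (Undetectable Mistakes).** *Suppose $q\ge6nk$ and $0\le\Delta\le1/(6\sqrt k)$ in Hidden Loop. For every offline learner and every $j\le k$, the probability of $y_j=\theta_j$ exceeds the expert's by at least $\beta/32$.*

**Sticky Loop.** After the fork, the states are labels in $[q]$, with a single hidden bad label $\theta$. A *fresh* label is uniform on $[q]\setminus\{\theta\}$. The right initial action leads to a fresh label, and the wrong one to $\theta$. At $y\ne\theta$, action $0$ leads to a fresh label and action $1$ leads to $\theta$. At $\theta$, action $0$ stays, while action $1$ leads to a fresh label with probability $3/4$ and otherwise stays. The reward is $\mathbf 1\{y\ne\theta\}$ and the expert plays $\mathbf 1\{y=\theta\}$. This problem is uniformly $1$-recoverable.

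### 4.2 On-$Q$ Moment Performance Bounds

We begin with the realizable setting, where no reward class is needed.

**Theorem 1 (On-$Q$ Upper Bound).** *If $n\ge C\ln(|\Pi|/\delta)$, then with probability at least $1-\delta$ the output of `NyQuIL` satisfies, for all rewards $r$ simultaneously,*
$$|J_r(\pi_E)-J_r(\hat\pi)|\le C\,H\,\big(A^H+\ln|\Pi|\big)\,\frac{\ln(|\Pi|/\delta)}{n}.$$

**Theorem 2 (On-$Q$ Lower Bound).** *Let $T>H$ and $n\ge\Lambda\ge2H\ln A$. There is a class $\Pi$ with $\ln|\Pi|\le\Lambda$ such that every offline learner has expected gap at least*
$$c\,\frac\Lambda n\min\Big\{T,\ A^H+\frac{H\Lambda}{\ln n}\Big\}$$
*on some uniformly $H$-recoverable problem with $\pi_E\in\Pi$.*

*Proof.* Set $D=\lfloor\Lambda/(2\ln2)\rfloor$ and $\beta=D/(2n)\ge c\Lambda/n$.

Lock has at most $2^DA^H\le e^\Lambda$ possible experts. The demonstrations are independent of the code. Until the lock opens, its states are determined by the learner's own actions. So the first $j=\min\{T-1,\lfloor A^H/2\rfloor\}$ actions inside the lock open it with probability at most $j/A^H\le1/2$. The gap is therefore at least $\beta j/8\ge c\beta\min\{T,A^H\}$.

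Next take Hidden Loop with $\Delta=0$, reward $\mathbf 1\{y_j\ne\theta_j\}$, $q=6n^2$ and
$$k=\min\big\{\lfloor(T-1)/H\rfloor,\ \lfloor\Lambda/(2\ln q)\rfloor\big\}.$$
If $k=0$, then $H\Lambda/\ln n\le CH\le CA^H$, and the first bound suffices. Otherwise there are at most $2^Dq^k\le e^\Lambda$ experts, and Lemma 4 gives a gap of at least $Hk\beta/32\ge c\beta\min\{T,H\Lambda/\ln n\}$. Use whichever example gives the larger bound. ∎

**Corollary 1 (Minimax Gap).** *Let $\Lambda\ge2H\ln A$ and $n\ge C(\Lambda+\ln T)$. Let $G^*$ be the minimax expected gap over uniformly $H$-recoverable problems, for the worst class with $\ln|\Pi|\le\Lambda$. Then*
$$c\,\frac\Lambda n\min\Big\{T,\ A^H+\frac{H\Lambda}{\ln n}\Big\}\ \le\ G^*\ \le\ C\,\frac\Lambda n\min\{T,\ HA^H+H\Lambda\}.$$

Since $H\le\log_2A^H$, the two sides differ by logarithmic factors. Each term has a meaning. The learner errs with probability about $\Lambda/n$, takes about $H\Lambda$ steps to notice, and takes about $A^H$ steps to get back. At the price of multiplying the last two costs, we can remove the condition on $n$.

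**Theorem 3 (One Demonstration Suffices).** *For every $n\ge1$, with probability at least $1-\delta$, `MoTRIN` with the disagreement test satisfies, for all rewards $r$,*
$$|J_r(\pi_E)-J_r(\hat\pi)|\le C\,HA^H\,\frac{\ln^2(8n|\Pi|/\delta)}{n}.$$

### 4.3 Reward Moment Performance Bounds

We now allow an arbitrary clone and a stochastic expert.

**Theorem 4 (Reward Upper Bound).** *Let $\pi_0$ have error at most $\epsilon\in(0,1]$, let $0<\delta\le\epsilon/8$, and put $L=\ln(2|\mathcal F_r|T^2/\delta)$. With probability at least $1-\delta$ over one demonstration, `MoTRIN` with the reward test satisfies*
$$\max_{r\in\mathcal F_r}|J_r(\pi_E)-J_r(\hat\pi)|\le C\sqrt{HA^HL}\ \min\{\epsilon T^{3/2},\ \sqrt\epsilon\,T\}.$$

**Theorem 5 (Reward Lower Bound).** *Let $T\ge2$, $n\ge1$ and $\epsilon\in(0,\frac12]$. There is a family of uniformly $1$-recoverable problems, sharing one known reward and one known clone of error at most $\epsilon$, on which every offline learner has worst-case expected gap at least $c\min\{\epsilon T^{3/2},\sqrt\epsilon\,T\}$.*

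*Proof.* Let $\ell=\min\{T,\lfloor1/\epsilon\rfloor\}$. Take Hidden Loop with reward $u_j$ and parameters
$$H=1,\quad k=\ell-1,\quad\beta=\epsilon\ell/2,\quad D=n,\quad q=\lceil6nk/\epsilon\rceil,\quad\Delta=1/(6\sqrt k).$$
Run $\lfloor T/\ell\rfloor$ independent copies in sequence before the absorbing state.

On expert states, the clone $\pi_0\equiv0$ makes at most $\beta+k/q\le\epsilon\ell$ expected mistakes per copy, so its error is at most $\epsilon$. Lemma 4 applies to each copy, because the other copies can be treated as the learner's private randomness. Each copy contributes at least $2\Delta k\beta/32=\epsilon\ell\sqrt k/192$ to the gap. The total is at least $c\,\epsilon T\sqrt\ell$. ∎

### 4.4 Memory in Imitation Learning

Call a learner *Markov* if it outputs a Markov policy. That policy may be stochastic and time-dependent, and may be drawn at random before the episode.

**Theorem 6 (Markov Lower Bounds).** *Let $T\ge3$. Each of the following bounds on the worst-case expected gap holds on some family of uniformly $1$-recoverable problems.*

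1. *If $n\ge\Lambda\ge2\ln(20nT)$, offline Markov learners have gap at least $cT\Lambda/n$, with a realizable class satisfying $\ln|\Pi|\le\Lambda$.*
2. *If $\epsilon\le1/T$, offline Markov learners have gap at least $c\,\epsilon T^2$, given a clone of error at most $\epsilon$ and a reward class of size $20nT$.*
3. *Markov learners that run $n$ training episodes and query the expert at every visited state have gap at least $c\min\{T/n,\sqrt{T/n}\}$, with a realizable class of size $32nT$.*

Part 3 covers DAgger and `DAeQuIL`. On that family with $A=2$, Theorem 3 with $\delta=1/(nT)$ gives an offline expected gap of $O(\ln^2(nT)/n)$.

## 5. Test-Time Moment Matching Algorithms

In the realizable setting, let $\mathcal V\subseteq\Pi$ be the set of policies that agree with every demonstrated action, and fix any $\pi_0\in\mathcal V$. A policy **dissents** in a block if it differs from $\pi_0$ at some state visited in that block. Dissent is an on-$Q$ moment in which a candidate stands in for the queryable expert.

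### 5.1 `NyQuIL`: No-query Q-moment Imitation Learning

> **Algorithm 1: `NyQuIL`**
>
> **Input:** $\mathcal V$, $\pi_0$, $H$.
>
> At the start of the episode, set $w(\pi)=1$ for all $\pi\in\mathcal V$. Repeat until the episode ends:
>
> 1. Follow $\pi_0$ for one block. Let $\mathcal U\subseteq\mathcal V$ be the policies that dissent in it.
> 2. If $w(\mathcal U)\le w(\mathcal V)/32$, multiply $w(\pi)$ by $7/6$ for each $\pi\in\mathcal U$.
> 3. Otherwise, raise an **alarm**. Leave $w$ unchanged and act uniformly at random for one block.

The algorithm promotes the candidates that it has overruled. Whenever the learner errs without noticing, the true expert is among them. Recoverability limits the growth of the total weight, so the expert's share rises until its dissent triggers alarms. The weights survive a retry, so the cost $\ln|\Pi|$ of detection is paid once and not on each of the $A^H$ attempts.

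### 5.2 `MoTRIN`: Moment-Triggered Restarts for Imitation

> **Algorithm 2: `MoTRIN`**
>
> **Input:** $\pi_0$, $H$, and a test.
>
> Repeat until the episode ends:
>
> 1. Begin a new **run**. Follow $\pi_0$, and after each block apply the test to the current run.
> 2. When the test fails, raise an **alarm**, end the run, and act uniformly at random for one block.

The **reward test** uses one demonstration. It fails on a run of $j$ blocks if, for some $f\in\mathcal F_r$, the sum of $f$ along the run differs by more than $6H\sqrt{jL}$ from its sum along the demonstration over the same times.

The **disagreement test** fails if some $\pi\in\mathcal V$ dissents in more than $L'=\lceil C\ln(8n|\Pi|/\delta)\rceil$ blocks of the run.

## 6. Discussion

### 6.1 The Limits of These Guarantees

Uniform recoverability is stronger than the bound on advantages used by Swamy et al. (2021), and Theorem 1 is false under that weaker condition. Following the idea of Foster et al. (2024), take two absorbing states, one with initial probability $1/(2n)$. Let the expert's action there be an unknown bit, and reward agreement with the expert. Advantages are at most $1$ and $|\Pi|=2$, yet every learner has gap at least $T/(8n)$.

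Our results are statistical, and `NyQuIL` keeps a weight for every consistent policy. We have not determined the sharp realizable rate for $n\ll\Lambda$, or the best dependence on $H$, $A$ and $|\mathcal F_r|$ in Theorem 4.

### 6.2 Takeaways

On uniformly recoverable problems, the cost of a mistake is governed by how long it takes to notice and how long it takes to undo. A Markov policy cannot accumulate evidence, so it may pay for the rest of the episode. For fixed $H$ and $A$, a policy that monitors reward moments pays about $\sqrt{\min\{T,1/\epsilon\}}$ per mistake. A policy that monitors the on-$Q$ moments of a realizable class pays about $\ln|\Pi|$, however long the episode is.

## References

- Brantley, Sun and Henaff (2020). Disagreement-regularized imitation learning. ICLR.
- Ciosek (2022). Imitation learning by reinforcement learning. ICLR.
- Du, Khazatsky, Gerstenberg and Finn (2024). To err is robotic: Rapid value-based trial-and-error during deployment. arXiv preprint.
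- Feige, Koren and Tennenholtz (2014). Chasing ghosts: Competing with stateful policies. arXiv:1407.7635.
- Foster, Block and Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Khas'minskii (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory Probab. Appl. 4.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. Machine Learning 2.
- Rajaraman, Yang, Jiao and Ramchandran (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- Rajaraman, Han, Yang, Liu, Jiao and Ramchandran (2021a). On the value of interaction and function approximation in imitation learning. NeurIPS.
- Rajaraman, Han, Yang, Ramchandran and Jiao (2021b). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
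- Ross and Bagnell (2010). Efficient reductions for imitation learning. AISTATS.
- Ross, Gordon and Bagnell (2011). A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS.
- Simchowitz, Pfrommer and Jadbabaie (2025). The pitfalls of imitation learning when actions are continuous. COLT.
- Spencer, Choudhury, Venkatraman, Ziebart and Bagnell (2021). Feedback in imitation learning: The three regimes of covariate shift. arXiv:2102.02872.
- Swamy, Choudhury, Bagnell and Wu (2021). Of moments and matching: A game-theoretic framework for closing the imitation gap. arXiv:2103.03236.
- Swamy et al. (2022). Minimax optimal online imitation learning via replay estimation. arXiv:2205.15397.
- Zhang, Pfrommer, Pan, Matni and Simchowitz (2025). Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.
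- Zheng, Seenivasan, Johnson-Roberson and Zhi (2026). Rewind-IL: Online failure detection and state respawning for imitation learning. arXiv:2604.16683.

# Supplementary Material

## A. Proofs

Throughout, $\eta=1/6$.

### A.1 Counting Events along Expert Trajectories

**Lemma 5 (Counting Lemma).** *Let $g_b\in\{0,1\}$ be a function of block $b$. Put $Z_b=\sum_{i\ge b}g_i$ and $m=\mathbb E_EZ_1$.*

*(a) $\mathbb P_E(Z_1=0)\le e^{-m/24}$.*

*(b) If $m\le1$ and the expert starts block $b$ from any distribution, then $\mathbb E(1+\eta)^{Z_b}\le1+2\eta\,\mathbb EZ_b\le2$.*

*(c) $\mathbb E_E(1+\eta)^{Z_1}\le2^{2m+1}$.*

*Proof.* Call $\sum_{b\in I}\mathbb E_Eg_b$ the mass of an interval $I$ of blocks. By (1), the expected count in $I$ from any starting state is within $2$ of its mass.

(a) Let $Z$ be the count in an interval of mass $m'$. Conditioning on the first block with $g_b=1$ gives $\mathbb EZ\le(m'+3)\,\mathbb P(Z>0)$ from any starting distribution. If $m\le8$, this yields $\mathbb P_E(Z_1>0)\ge m/11$, which suffices.

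If $m>8$, greedily form at least $\lfloor m/8\rfloor\ge m/16$ disjoint intervals with masses in $[7,8]$. From any starting state, each has a positive count with probability at least $(m'-2)/(m'+3)\ge1/2$. By the Markov property, $\mathbb P_E(Z_1=0)\le2^{-m/16}\le e^{-m/24}$.

(b) Let $\Gamma=\sup_{b,s}\mathbb E_E[(1+\eta)^{Z_b}\mid x_b=s]$, which is finite. We have the identity
$$(1+\eta)^{Z_b}=1+\eta\sum_{i\ge b}g_i(1+\eta)^{Z_{i+1}}.$$
The Markov property then gives $\mathbb E(1+\eta)^{Z_b}\le1+\eta\Gamma\,\mathbb EZ_b$. Since $\mathbb EZ_b\le3$, we get $\Gamma\le1+\Gamma/2$, so $\Gamma\le2$.

(c) Greedily partition the blocks into maximal intervals of mass at most $1$. Two adjacent intervals have total mass above $1$, so there are at most $2m+1$ intervals. Apply (b) to each in turn. ∎

Let $Z_b^\pi$ count the blocks from $b$ onward in which $\pi$ dissents, along a fresh expert trajectory. Put $m_{\mathcal V}=\max_{\pi\in\mathcal V}\mathbb E_EZ^\pi_1$.

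**Lemma 6 (Dissent is Rare).** *With probability at least $1-\delta$ over the demonstrations, $m_{\mathcal V}\le48\ln(|\Pi|/\delta)/n$.*

*Proof.* Suppose $\pi$ differs from $\pi_E$ in $m$ blocks in expectation. By Lemma 5(a), it belongs to $\mathcal V$ with probability at most $e^{-nm/24}$. A union bound gives $m\le24\ln(|\Pi|/\delta)/n$ for all members of $\mathcal V$, including $\pi_0$. Wherever $\pi$ dissents, either $\pi$ or $\pi_0$ differs from $\pi_E$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Fix demonstrations for which $m:=m_{\mathcal V}\le1/260$, and put $\gamma=65m\le1/4$. We show that
$$|J_r(\pi_E)-J_r(\hat\pi)|\le36\,\gamma H\,(A^H+\ln|\Pi|).\tag{2}$$
Theorem 1 then follows from Lemma 6.

A block spent following $\pi_0$ is **quiet** if it has neither a mistake nor an alarm. It is a **miss** if it has a mistake but no alarm. Let $M$ count misses and $N$ count alarms. At most $M+2N$ blocks contain a mistake.

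A **stretch** begins at block $1$, after each miss, and after each random block. It ends with the next miss or alarm block, or at the horizon. There are at most $M+N$ stretches after the first.

For a stretch beginning at block $b$, let $p$ be the weights at that time, normalized to sum to one. Couple the stretch with an expert trajectory started at $x_b$, so that they agree until the first mistake. The counts $Z^\pi$ below refer to this expert trajectory. For $i\ge b$, define
$$Y_i=\sum_{\pi\in\mathcal V}p(\pi)\big((1+\eta)^{Z_i^\pi}-1\big),$$
with $Y_i=0$ for $i>B$.

**Step 1: a stretch that starts on the expert's distribution usually stays quiet.** Fix any $p$ and suppose $x_b\sim\mu_b$. Because $\pi_E\in\mathcal V$, a mistake occurs with probability at most $m$.

Suppose instead that an alarm occurs with no mistake. Let $z^\pi$ count the dissents of $\pi$ in the stretch before the alarm block. The total weight never decreases, so
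$$\sum_{\pi\in\mathcal U}p(\pi)(1+\eta)^{z^\pi}>1/32.$$
Each $\pi\in\mathcal U$ has $Z_b^\pi\ge z^\pi+1$, and hence $(1+\eta)^{Z_b^\pi}-1\ge\eta(1+\eta)^{z^\pi}$. Therefore $Y_b>\eta/32$. Lemma 5(b) gives $\mathbb EY_b\le2\eta m$, so this event has probability at most $64m$.

Thus all remaining blocks are quiet with probability at least $1-\gamma$. Applying this to the first stretch gives $\mathbb P(M+N\ge1)\le\gamma$.

**Step 2: there are few alarms.** Condition on the history up to an alarm. The weights do not change during the random block that follows. If a block remains after it, let $\varphi(s)$ be the probability that the next stretch, started from $s$, stays quiet until the horizon. By Step 1 and Lemma 3, the probability of no further alarm is at least $A^{-H}(1-\gamma-\frac14)\ge A^{-H}/2$. Hence
$$\mathbb EN\le2\gamma A^H.\tag{3}$$

**Step 3: the total weight grows slowly.** One block increases $\ln w(\mathcal V)$ by at most $\eta/32$. After $j$ blocks of a stretch, the normalized weights are at most $(1+\eta)^jp$. Using $\ln(1+x)\le x$, the quiet blocks of the stretch from $b+j$ onward together increase $\ln w(\mathcal V)$ by at most $(1+\eta)^jY_{b+j}$.

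For the first stretch, take $j=0$ and add a possible final miss. The expected increase is at most $2\eta m+\gamma\eta/32\le5\eta m$.

For a later stretch, condition on the history at its start. Its first seven blocks and its last block contribute at most $8\eta/32=\eta/4$. By (1), $\mathbb E[Z^\pi_{b+7}\mid x_b]\le m+2^{-6}$. By Lemma 5(b), the other blocks contribute in expectation at most
$$(7/6)^7\cdot2\eta\,(m+2^{-6})\le\eta/8.$$

Let $X$ be the total increase of $\ln w(\mathcal V)$ over the episode. Summing over stretches gives
$$\mathbb EX\le5\eta m+\tfrac38\eta\,(\mathbb EM+\mathbb EN).\tag{4}$$

**Step 4: the expert's weight grows faster.** The expert is promoted exactly at the misses. Its final weight is at most the final total weight, so $(1+\eta)^M\le|\Pi|e^X$. Since $X\ge0$ and $\ln(1+\eta)\ge\frac78\eta$,
$$\tfrac78\eta M\le\mathbf 1\{M\ge1\}\ln|\Pi|+X.$$
Take expectations and apply Step 1 and (4). This gives $\mathbb EM\le12\gamma\ln|\Pi|+10m+\mathbb EN$. With (3), we obtain
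$$\mathbb E[M+2N]\le12\gamma(\ln|\Pi|+A^H).$$
Lemma 2 now proves (2). ∎

*Proof of Corollary 1.* The lower bound is Theorem 2. For the upper bound, Lemma 6 says that $\mathbb P(m_{\mathcal V}>x)\le e^{\Lambda-nx/48}$, so $\mathbb Em_{\mathcal V}\le48(\Lambda+1)/n$. When $n\ge C(\Lambda+\ln T)$, the event $m_{\mathcal V}>1/260$ contributes at most $Te^{\Lambda-n/12480}=O(1/n)$ to the expected gap. By (2), `NyQuIL` has expected gap $O(H(A^H+\Lambda)\Lambda/n)$. The policy $\pi_0$ has gap at most $Tm_{\mathcal V}$. Output whichever policy has the smaller bound. ∎

### A.3 Proof of Theorems 3 and 4

At each step of an expert trajectory, draw an action from $\pi_0$ that is maximally coupled with the expert's action. **Mark** the step if the two differ. Let $e_b$ be the probability that block $b$ contains a mark, and let $m=\sum_be_b$. A learner following $\pi_0$ can be coupled to agree with the expert until the first mark.

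Say that a test has **level** $\rho$ if, for every $b$, the test started at block $b$ of an expert trajectory ever fails with probability at most $\rho$.

**Lemma 7 (Restart Lemma).** *Run `MoTRIN` with a test of level $\rho\le1/8$. Let $N$ count its alarms, and let $\mathcal B$ be the event that its first run contains a mark or an alarm. Outside $\mathcal B$, the coupled learner and expert trajectories coincide. Moreover,*
$$\mathbb P(\mathcal B)\le\min\{1,m+\rho\},\qquad\mathbb EN\le20A^H(1+m)\,\mathbb P(\mathcal B).$$

*Proof.* Only the last claim needs an argument. Partition the blocks greedily into intervals, closing an interval as soon as its sum of $e_b$ exceeds $1/8$. There are at most $8m+1$ intervals. Call all blocks of an interval except its last *inner*. Their $e_b$ sum to at most $1/8$.

Condition on the history up to an alarm in an inner block. Suppose the next run starts at an inner block $b$ of the same interval, since otherwise the interval has no more inner alarms. With probability at least $3/4$, an expert trajectory started from $\mu_b$ has no mark in the remaining inner blocks of the interval and never fails the test. By Lemma 3, with probability at least $A^{-H}/2$, the interval has no more inner alarms.

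Any alarm implies $\mathcal B$. So each interval has at most $(2A^H+1)\mathbb P(\mathcal B)$ alarms in expectation. Finally, $(2A^H+1)(8m+1)\le20A^H(1+m)$. ∎

*Proof of Theorem 3.* Work on the event of Lemma 6, where $m\le m_{\mathcal V}\le48\ln(|\Pi|/\delta)/n$. By Lemma 5(c), Markov's inequality and a union bound, the disagreement test has level
$$\rho=|\Pi|\,2^{2m_{\mathcal V}+1}(7/6)^{-L'}\le\frac1{8n},$$
provided the constant in $L'$ is large enough.

Since $\pi_E\in\mathcal V$, each run has at most $L'+1$ blocks with a mistake. The total number of such blocks therefore satisfies $K\le(L'+2)(N+1)\mathbf 1_{\mathcal B}$. Lemma 7 gives
$$\mathbb EK\le CL'A^H(1+m)\min\{1,m+\rho\}\le2CL'A^H(m+\rho).$$
Apply Lemma 2. ∎

*Proof of Theorem 4.* Here $m\le\epsilon T$. Let $\sigma(j)=3H\sqrt{jL}$. Call a trajectory *typical* if, for every $f\in\mathcal F_r$ and every interval of $j$ blocks, its sum of $f$ over the interval is within $\sigma(j)$ of the expert's expected sum.

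Fix $f$ and an interval. Along an expert trajectory, reveal the first state of the interval, and then each block together with the next state. By Lemma 1, each of the $j+1$ increments of the resulting Doob martingale lies, conditionally on the past, in an interval of length $3H$. The Azuma–Hoeffding inequality bounds the probability of a deviation above $\sigma(j)$ by
$$2\exp\Big(-\frac{2\sigma(j)^2}{9H^2(j+1)}\Big)\le2e^{-L}.$$
So an expert trajectory is typical with probability at least $1-\delta$.

Fix a typical demonstration. The reward test has threshold $2\sigma(j)$, so it never fails on a typical trajectory. Its level is therefore $\delta$.

Fix $r\in\mathcal F_r$ and write $J=J_r(\pi_E)$. Let $S$ and $S_E$ be the total rewards of the coupled learner and expert. A run of $j$ blocks passed the test after $j-1$ blocks. Its reward is thus within $3\sigma(j)+H$ of the expert's expected reward over the same times. A random block contributes a discrepancy of at most $H$. There are at most $N+1$ runs, of total length at most $B$ blocks. By Cauchy–Schwarz, on every trajectory,
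$$|S-J|\le9H\sqrt{L(N+1)B}+(2N+1)H\le CH\sqrt{L(N+1)B},$$
where we used $N\le B$.

Since $S=S_E$ outside $\mathcal B$,
$$|J_r(\hat\pi)-J|\le\mathbb E\big[|S-J|\mathbf 1_{\mathcal B}\big]+\mathbb E\big[|S_E-J|\mathbf 1_{\mathcal B}\big].$$
By Jensen's inequality conditional on $\mathcal B$ and Lemma 7, the first term is at most $CH\sqrt{LBA^H(1+m)}\,\mathbb P(\mathcal B)$. The second is at most $\sigma(B)\mathbb P(\mathcal B)+T\delta$.

We have $H^2B\le2HT$ and $\mathbb P(\mathcal B)\le\min\{1,2\epsilon T\}$. The sum of the two terms is therefore at most
$$C\sqrt{HA^HLT}\,\min\{\epsilon T,\sqrt{\epsilon T}\}+\epsilon T,$$
and the last term is absorbed by the first. ∎

### A.4 Proof of Lemma 4

Draw in advance the uniform label $\xi_j$ that the test episode will use in phase $j$ after a right decision. Let $\mathcal G$ be the event that both of the following hold:

- The test episode starts at a fork state $i$ that is absent from the demonstrations.
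- For every $j$, the labels $\theta_j$ and $\xi_j$ are distinct, and neither appears in phase $j$ of a demonstration.

These conditions are independent, so $\mathbb P(\mathcal G)\ge\frac\beta2\big(1-k(2n+1)/q\big)\ge\beta/4$.

Condition on $\mathcal G$, the demonstrations, $i$, and the unordered pairs $\{\theta_j,\xi_j\}$. By symmetry, $z_i$ and the $k$ orderings of these pairs are independent fair bits.

Let $W_j$ indicate that the decision before phase $j$ is wrong. On $\mathcal G$, the right decision after phase $j$ equals $W_j$. Hence $W_j$ is the sum modulo $2$ of $z_i$ and the first $j$ decisions. In other words, $W_j=0$ exactly when the parity of those decisions is a correct guess of $z_i$.

Compare the laws of the test history under $z_i=0$ and $z_i=1$. Given the past, $y_j$ is uniform on its pair under both laws, because the $j$th ordering has not yet been used. The bit $u_j$ has mean $\frac12+\Delta$ under one law and $\frac12-\Delta$ under the other. By the chain rule, the KL divergence between the laws is at most
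$$k\cdot2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le12k\Delta^2\le\frac13.$$
Pinsker's inequality bounds their total variation by $1/2$, so any guess of $z_i$ is wrong with probability at least $1/4$. Removing the conditioning gives $\mathbb P(W_j=1)\ge\beta/16$.

The probability of $y_j=\theta_j$ exceeds the expert's by $(1-1/q)\mathbb P(W_j=1)\ge\beta/32$. ∎

### A.5 Proof of Theorem 6

**Parts 1 and 2.** Take Sticky Loop with $q=20nT$. Condition on the demonstrations and the output policy, and let $\alpha_t(y)$ be its probability of action $1$. The label $\theta$ is uniform on the set $Q$ of labels absent from the demonstrations, and $|Q|\ge0.95q$.

For $t\ge2$, let $p_t(\theta)$ be the probability that $s_t=\theta$, given $\theta$. Use a bar for averages over $Q$. When $s_t\neq\theta$, the state is uniform on $[q]\setminus\{\theta\}$. Hence
$$p_{t+1}(\theta)=p_t(\theta)\big(1-\tfrac34\alpha_t(\theta)\big)+\frac{1-p_t(\theta)}{q-1}\sum_{y\ne\theta}\alpha_t(y).$$
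Note that $\frac1{q-1}\sum_{y\ne\theta}\alpha_t(y)\ge0.95\bar\alpha_t-\alpha_t(\theta)/q$. Averaging over $\theta$ gives
$$\bar p_{t+1}\ge\bar p_t+\bar\alpha_t\Big(0.95(1-\bar p_t)-\tfrac34-\tfrac1q\Big).$$
Thus $\bar p_{t+1}\ge\bar p_t$ whenever $\bar p_t\le1/10$. We also always have $\bar p_{t+1}\ge\bar p_t/4$. By induction, $\bar p_t\ge\min\{\bar p_2,1/40\}\ge\bar p_2/40$.

The fork gives $\mathbb E\bar p_2\ge\beta/4$, and the expert never visits $\theta$. So the expected gap is at least $\beta(T-1)/160$.

For part 1, take $D=\lfloor\Lambda/(2\ln2)\rfloor$ and $\beta=D/(2n)$. There are $2^Dq\le e^\Lambda$ experts. For part 2, take $\beta=\epsilon T$ and $D=2n$. The clone $\pi_0\equiv0$ has error at most $\epsilon$, and there are $q$ possible rewards.

**Part 3.** Let the states be $[q]$ with $q=32nT$, with a uniform initial state and a hidden label $\theta$. Action $0$ at $\theta$ stays at $\theta$. Every other state-action pair leads to a uniform state. The expert plays $\mathbf 1\{y=\theta\}$, and the reward is agreement with the expert. This problem is uniformly $1$-recoverable, and the gap is the expected number of mistakes.

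Draw the $nT$ uniform training states in advance. With probability at least $1/2$, none equals $\theta$. Condition on this event, the training data and the output policy. Then $\theta$ is uniform on a set $Q$ with $|Q|\ge q/2$.

Let $\ell=\min\{\lfloor(T-1)/2\rfloor,\lfloor\sqrt q\rfloor\}$, and consider a window of $2\ell+1$ consecutive times. Let $I$ be its last $2\ell$ times, and put $a(y)=\sum_{t\in I}\alpha_t(y)$. Let $\lambda(\theta)$ be the expected number of mistakes in the window.

Suppose $\lambda(\theta)<1/2$. Then for each $t\in I$ and each $y$, with probability at least $1/(2q)$ the action at time $t-1$ is correct and $s_t=y$. This gives two bounds:
$$\lambda(\theta)\ge\frac1{2q}\sum_{y\ne\theta}a(y)\ge\frac{\bar a}4-\frac\ell q,\qquad\qquad\lambda(\theta)\ge\frac{\ell^2(1-a(\theta))}{2q}.$$
The first counts mistakes away from $\theta$. The second counts arrivals at $\theta$ in the first half of $I$ that follow a correct action and are followed by $\ell$ plays of action $0$. Distinct such arrivals produce disjoint sets of mistakes.

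If $\bar a\ge1/4$, every $\theta\in Q$ has $\lambda(\theta)\ge1/32$, since $\ell\le q/32$. Otherwise at least half of $Q$ has $a(\theta)\le1/2$, and these labels have $\lambda(\theta)\ge\ell^2/(4q)$. In both cases $\bar\lambda\ge\ell^2/(32q)$.

There are at least $T/(6\ell)$ disjoint windows. The expected gap is therefore $\Omega(\ell/n)=\Omega(\min\{T/n,\sqrt{T/n}\})$. ∎
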